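# The Price of Determinism in Benefit Task Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a benefit task system the decisions form a single chain, and an online algorithm with positive lookahead gains little from randomization. We show that this conclusion does not depend on the chain.

In a *benefit task network*, decisions fall due one at a time. Each task pays a nonnegative function of several decisions, and is announced at an arbitrary time before the first of them is made. The pattern of tasks, announcements and deadlines is the *schedule*. Let $R$ and $D$ be the optimal randomized and deterministic competitive ratios for a known schedule, in the worst case over all finite state sets and all benefit functions. The adversary is oblivious.

We determine $R$ for every schedule. If each task shares at most two of its decisions with other tasks, we prove that $D\le\min\{4R,R^4\}$, with no additional lookahead, and that the constant 4 is best possible. For $a\ge 2$ shared decisions the best constant is $a^a/(a-1)^{a-1}$.

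Moreover, the schedule need not be known. One deterministic algorithm, told nothing in advance, has ratio at most $8R-6$ on every schedule with at most two shared decisions per task. Given an upper bound on $R$, it can be tuned so that its ratio tends to 1 with that bound. Our algorithms solve one offline problem per step.

## 1. INTRODUCTION

A hosting provider has to configure its machines before it knows all the work they will be asked to do. Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko [12] modeled this by a *benefit task system*. One state is chosen per step, every two consecutive states earn a nonnegative benefit, and benefits are known $L$ steps ahead. They proved that the optimal randomized ratio is $1+1/L$. They also gave deterministic algorithms with ratio 4 for $L=1$ and $1+O(1/L)$ in general.

Such a small gap is unusual. In paging, for instance, the deterministic ratio is exponentially larger than the randomized one. It is natural to ask whether the small gap comes from maximizing a nonnegative benefit, or merely from having one clock and one chain of states. Both deterministic algorithms of [12] rely on the chain: by giving up a single transition they can reach any state they like.

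A provider may have no such chain. Its machines are reconfigured at different times. One booking may need both a front-end machine and a database machine, each of which is wanted by other bookings. Some customers give long notice and others almost none.

We therefore allow any pattern of dependencies and any pattern of notice, and call the two together a *schedule*. The *width* of a schedule is the largest number of decisions that a task shares with other tasks. A decision may belong to any number of tasks. Benefit task systems with positive lookahead have width at most 2.

As in [12], the state sets and benefit functions are arbitrary. We write $R$ and $D$ for the best randomized and deterministic ratios of algorithms designed for a given schedule. Put
$$C_a=\frac{a^a}{(a-1)^{a-1}},\qquad\text{so that } C_2=4 \text{ and } C_a<ea .$$

| Algorithm | Knows the schedule | Upper bound (every schedule) | Lower bound |
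|---|---|---|---|
| Randomized | yes | $1/\sigma$ | $1/\sigma$ (every schedule) |
| Deterministic | yes | $\min\{C_aR,\ R^{2a}\}$ | $C_a(R-1)-\epsilon$ |
| Deterministic | no | $2+4a(R-1)$ | $C_a(R-1)-\epsilon$ |

**Table 1: Results for width at most $a$, where $a\ge2$.** The parameter $\sigma$ is defined in Section 3. The deterministic lower bound holds on some schedule for each integer $R\ge2$.

### Our results

We first show that on every schedule, an optimal randomized algorithm splits the decisions into random groups and plans each group at one moment. This gives the exact formula $R=1/\sigma$.

Our main result is that the randomness can always be removed. For width at most $a$ we prove $D\le C_aR$, and we show that the supremum of $D/R$ over these schedules is exactly $C_a$. We also prove $D\le R^{2a}$, so ratios close to 1 stay close to 1. For width 2 the two bounds together give $D-1\le10(R-1)$. The deterministic algorithm receives exactly the same information as the randomized one. It discounts the future, as in [12], but each task has its own discounts, which come from a linear program. The same program estimates $R$ and $D$ within a factor $C_a$ in polynomial time.

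We then drop the assumption that the schedule is known. The *inertia algorithm* reoptimizes at every step, and charges itself a fee for each task whose plan it changes. It has ratio at most $2+4a(R-1)$ on all schedules of width at most $a$ at once. If the fee is tuned to $R$, the ratio is $(\sqrt{1+\kappa}+\sqrt\kappa)^2$, where $\kappa=a(R-1)$. Thus, on a family of schedules of bounded width, whenever tailor-made randomized algorithms achieve a bounded ratio, or a ratio tending to 1, so does this rule with a suitable fee.

Three limits of these results should be noted.

- $R$ is a worst case over all benefit functions. Our upper bounds hold for any restricted class of functions, but on such a class a randomized algorithm may do better than $R$.
- Each task in the deterministic lower bound has one private decision besides its shared ones.
- For $R$ near 1, the bound for the inertia algorithm is $1+O(\sqrt{a(R-1)})$. We do not know whether the square root is necessary when the schedule is unknown.

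### Related work

Discounting and random resets for the chain are due to [12]. Garg and Pichkhadze [10] adapted them to online decoding of Markov chains. Random resets are a form of the shifting technique [3]. Ben-David et al. [6] derandomize algorithms that are competitive against *adaptive* adversaries. Their theorem does not apply to oblivious adversaries.

Lookahead measured by distance in a graph is the subject of the online-LOCAL model [1]. For problems that require every constraint to be satisfied, randomness can be far more powerful there than determinism [4]. Approximation through graph decompositions is well developed in local models [11, 7]. These algorithms construct a decomposition, while the inertia algorithm needs only that one exist.

Several of our tools have precedents. The linear program and the threshold coupling follow those of Kleinberg and Tardos [14] for metric labeling. Replacing a solution only for a sufficiently large gain is the standard rule in streaming matching [9, 15] and in the buyback problem [2, 8]. The expression $(\sqrt{1+\kappa}+\sqrt\kappa)^2$ is the optimal buyback ratio for cancellation fee $\kappa$. For $a=2$ our deterministic lower bound is a doubling argument of the kind behind the constant 4 in [17, 12]. Its general recurrence is the tree recurrence for the Lovász Local Lemma, and $1/C_a$ is Shearer's threshold for degree $a$ [16].

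**Organization.** Section 2 defines the model and Section 3 the parameter $\sigma$. Section 4 presents the two deterministic algorithms, and Section 5 the deterministic lower bound. Section 6 treats two special cases. Section 7 proves that $R=1/\sigma$. Until then, all bounds are stated in terms of $\sigma$.

## 2. THE PROBLEM

**Schedules.** There are $n$ decisions, numbered so that decision $t$ is due at step $t$, and a finite set of tasks. Task $e$ has a nonempty *scope* $I_e\subseteq[n]$ and an *announcement step* $\alpha_e$, with $1\le\alpha_e\le\min I_e$. Every decision lies in some scope. These data form the schedule.

A decision is *shared* if it lies in the scopes of two or more tasks, and *private* otherwise. If a scope has no shared decision, we treat its first decision as shared. Let $J_e$ be the set of shared decisions in $I_e$. Throughout, $a\ge2$ is an integer with $|J_e|\le a$ for all $e$.

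**The benefit task network problem.** An instance on a schedule assigns a finite state set $U_i$ to each decision and a function
$$B_e:\prod_{i\in I_e}U_i\to\mathbb R_{\ge0}$$
to each task. At step $t$ the algorithm is shown the tasks with $\alpha_e=t$, together with their benefit functions and state sets. It then fixes $s_t\in U_t$ irrevocably. Its benefit is $ON=\sum_eB_e(s)$. We write $s^*$ for an optimal offline solution and $OFF$ for its benefit.

An algorithm has ratio $c$ on a schedule if $OFF\le c\cdot\mathbb E[ON]$ for every instance on that schedule. The instance is fixed before any random choice is made. $R$ and $D$ are the infima of the ratios of randomized and deterministic algorithms that know the schedule.

An algorithm that does not know the schedule sees decisions under arbitrary names. It learns a scope when the task is announced, and a deadline when it arrives.

A benefit task system with lookahead $L\ge1$ has scopes $\{t,t+1\}$, announced at steps $\max\{1,t+1-L\}$.

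**Plans.** A *plan* assigns a state to every decision. It is *feasible at step $t$* if it agrees with $s_1,\dots,s_{t-1}$. Both of our deterministic algorithms choose a feasible plan $x^t$ at step $t$ and set $s_t=x^t_t$. Their objectives involve only announced tasks, so decisions not yet seen can be left in default states. The plan $x^0$ consists of default states. Note that $x^{t-1}$ is feasible at step $t$, and that $x^n=s$.

## 3. AN OFFLINE PARAMETER OF THE SCHEDULE

A *timing* is a map $\theta:[n]\to[n]$ with $\theta(i)\le i$ for all $i$. Think of $\theta(i)$ as the step at which decision $i$ is planned. A timing *serves* task $e$ *at step $t$* if $\theta$ equals $t$ on all of $I_e$ and $t\ge\alpha_e$. Define
$$\sigma=\max_{\text{distributions of }\theta}\ \min_e\ \Pr[\theta\text{ serves }e].$$
Every task is served by some timing, so $\sigma>0$.

We also use a linear program of polynomial size. It has nonnegative variables $p_i(t)$ for $1\le t\le i$, and $m_e(t)$ for $\alpha_e\le t\le\min I_e$. Outside these ranges the variables are zero. Let $\hat\sigma$ be the maximum of $\min_e\sum_tm_e(t)$ subject to
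$$\sum_tp_i(t)=1\quad\text{for all } i,\qquad m_e(t)\le p_i(t)\quad\text{for all } e,\ t \text{ and } i\in I_e.$$

**Lemma 1.** $\sigma\le\hat\sigma\le1$.

*Proof.* Take an optimal random timing. Let $p_i(t)=\Pr[\theta(i)=t]$, and let $m_e(t)$ be the probability that $e$ is served at step $t$. This is a feasible solution of value $\sigma$. The upper bound follows from the constraints. ∎

## 4. DETERMINISTIC ONLINE ALGORITHMS

### 4.1 The discounting algorithm

This algorithm knows the schedule. It is specified by a *profile* for each shared decision $i$. A profile is a nondecreasing function $S_i:\{0,\dots,n\}\to[0,1]$ with $S_i(t)=1$ for $t\ge i$. Let
$$h_i(t)=1-S_i(t-1)/S_i(t),$$
with $h_i(t)=0$ if $S_i(t)=0$. Then $\prod_{t'>t}(1-h_i(t'))=S_i(t)$.

For a task $e$, let $h_e^+(t)=\max_{i\in J_e}h_i(t)$. Let $h_e^-(t)=\min_{i\in J_e}h_i(t)$ if $\alpha_e\le t\le\min I_e$, and $h_e^-(t)=0$ otherwise. The *discount* of $e$ at step $t$ and the *yield* of $e$ are
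$$d_e(t)=\prod_{t'>t}\bigl(1-h_e^+(t')\bigr),\qquad Y_e=\sum_{t=1}^nh_e^-(t)\,d_e(t).$$

At step $t$ the algorithm chooses a feasible plan $x^t$ that maximizes
$$\Phi_t(x)=\sum_{e:\,\alpha_e\le t}d_e(t)B_e(x).$$

**Lemma 2.** For any profiles, $ON\ge\sum_eY_eB_e(s^*)$.

*Proof.* Fix $t$ and draw $\xi$ uniformly from $[0,1)$. Form a plan $z$ from $x^{t-1}$ by switching some decisions to their states in $s^*$. A shared decision $i$ is switched if $\xi<h_i(t)$. The private decisions of a task $e$ are switched if $\xi<h_e^-(t)$. No decision $i<t$ is switched, so $z$ is feasible.

With probability $1-h_e^+(t)$ no decision of $I_e$ is switched, and with probability $h_e^-(t)$ all of them are. Benefits are nonnegative, so
$$\mathbb E\,B_e(z)\ge\bigl(1-h_e^+(t)\bigr)B_e(x^{t-1})+h_e^-(t)B_e(s^*).$$
Since $d_e(t)(1-h_e^+(t))=d_e(t-1)$, we obtain
$$\Phi_t(x^t)\ge\mathbb E\,\Phi_t(z)\ge\Phi_{t-1}(x^{t-1})+\sum_eh_e^-(t)d_e(t)B_e(s^*).$$
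Now sum over $t$, using $\Phi_0=0$ and $\Phi_n(x^n)=ON$. ∎

It remains to find profiles under which every yield is large. We have $1-h_e^+(t)\ge\prod_{i\in J_e}(1-h_i(t))$, and hence $d_e(t)\ge\prod_{i\in J_e}S_i(t)$. Also $h_j(t)S_j(t)=S_j(t)-S_j(t-1)$. Therefore, for $\alpha_e\le t\le\min I_e$,
$$h_e^-(t)d_e(t)\ \ge\ \min_{j\in J_e}\ \bigl(S_j(t)-S_j(t-1)\bigr)\prod_{i\in J_e\setminus\{j\}}S_i(t).\tag{1}$$

**Theorem 3.** For every schedule of width at most $a$, one can compute in polynomial time profiles for which the discounting algorithm has ratio at most
$$\min\{C_a/\hat\sigma,\ \hat\sigma^{-2a}\}\ \le\ \min\{C_a/\sigma,\ \sigma^{-2a}\}.$$

*Proof.* Take an optimal solution of the linear program and let $F_i(t)=\sum_{t'\le t}p_i(t')$. We give one choice of profiles for each bound.

*Linear profiles.* Let $S_i(t)=1-(1-F_i(t))/a$. Then $S_i(t)\ge1-1/a$, and $S_j(t)-S_j(t-1)\ge m_e(t)/a$ for $j\in J_e$. By (1),
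$$Y_e\ge\frac1a\Bigl(1-\frac1a\Bigr)^{a-1}\sum_tm_e(t)\ge\frac{\hat\sigma}{C_a}.$$

*Quadratic profiles.* Let $S_i(t)=F_i(t)^2$. Fix a task $e$ and put $M(t)=\sum_{t'\le t}m_e(t')$, so that $M(t)\le F_i(t)$ for $i\in J_e$. Define
$$Q(t)=\prod_{i\in J_e}\bigl(M(t)/F_i(t)\bigr)^2,$$
with $Q(t)=0$ if $M(t)=0$. We claim that
$$Q(t)\le h_e^-(t)+\bigl(1-h_e^+(t)\bigr)Q(t-1).\tag{2}$$
Unrolling (2) gives $Y_e\ge Q(n)\ge\hat\sigma^{2a}$. We prove (2) in three cases. Note that if $m_e(t)>0$, then $h_e^-(t)=\min_{i\in J_e}h_i(t)$.

Case 1: $m_e(t)=0$. Then $Q(t)=Q(t-1)\prod_{i\in J_e}(1-h_i(t))\le(1-h_e^+(t))Q(t-1)$.

Case 2: $m_e(t)>0$ and $M(t-1)=0$. Take any $i\in J_e$ and put $b=F_i(t-1)/F_i(t)$. Then $M(t)/F_i(t)\le1-b$, so $Q(t)\le(1-b)^2\le1-b^2=h_i(t)$.

Case 3: $m_e(t)>0$ and $M(t-1)>0$. Extend $M$ and the $F_i$ linearly to the real interval $[t-1,t]$, and extend $Q$ by its formula. On this interval put
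$$\mu=2M'/M,\qquad \eta_i=2F_i'/F_i,\qquad r_i=M/F_i\in(0,1].$$
Since $F_i'\ge M'$, we have $\eta_i\ge\mu r_i$. Let $\eta^+$ and $\eta^-$ be the pointwise maximum and minimum of the $\eta_i$ over $J_e$. At a point where $j$ attains the maximum,
$$Q'+\eta^+Q=Q\Bigl(\mu+\sum_{i\ne j}(\mu-\eta_i)\Bigr)\le\mu Q\Bigl(1+\sum_i(1-r_i)\Bigr)\le\mu\prod_ir_i^2(2-r_i).$$
As $r(2-r)\le1$, the right side is at most $\mu\prod_ir_i\le\eta^-$. Integrating this differential inequality over $[t-1,t]$ gives
$$Q(t)\le Q(t-1)e^{-\int\eta^+}+\int_{t-1}^t\eta^-(u)\,e^{-\int_u^t\eta^+}du\le Q(t-1)e^{-\int\eta^+}+1-e^{-\int\eta^-}.$$
Finally, $e^{-\int\eta_i}=1-h_i(t)$ for each $i\in J_e$. Hence $e^{-\int\eta^+}\le1-h_e^+(t)$ and $1-e^{-\int\eta^-}\le h_e^-(t)$, which proves (2).

Lemma 2 now gives both bounds, and Lemma 1 compares them with $\sigma$. ∎

Exact optimization is not essential here. Suppose that nonnegative combinations of the $B_e$ can be maximized offline within a factor $\rho$. At step $t$, compute an approximate maximizer of $\sum_eh_e^-(t)d_e(t)B_e$ and use it in place of $s^*$ in the construction of $z$. Let $x^t$ be the plan with the largest $\Phi_t$ among the at most $n+1$ possible values of $z$. The proof of Lemma 2 shows that the ratio grows by a factor of at most $\rho$.

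### 4.2 The inertia algorithm

This algorithm does not know the schedule. It has one parameter, a fee $\gamma>0$.

Let $c_e^t=B_e(x^t)$ for $t\ge\alpha_e$, and $c_e^t=0$ for $t<\alpha_e$. At step $t$, a plan $x$ *disturbs* $e$ if it differs from $x^{t-1}$ somewhere on $I_e$. The algorithm chooses a feasible plan $x^t$ that maximizes $\sum_{e:\,\alpha_e\le t}\psi_e^t(x)$, where
$$\psi_e^t(x)=B_e(x)-\gamma\,c_e^{t-1}\cdot\mathbf 1[x\text{ disturbs }e].$$
The fee is charged even if the benefit of $e$ does not decrease.

**Theorem 4.** On every schedule of width at most $a$, the inertia algorithm has ratio at most
$$(1+\gamma)\bigl(1+\kappa+\kappa/\gamma\bigr),\qquad\text{where }\kappa=a(1/\sigma-1).$$
For $\gamma=1$ this equals $2+4\kappa$. For $\kappa>0$ and $\gamma=\sqrt{\kappa/(1+\kappa)}$ it equals $(\sqrt{1+\kappa}+\sqrt\kappa)^2$.

*Proof.* We first bound the total amount of replanning. We then compare the algorithm with a timing that appears only in the analysis.

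Call $t\ge\alpha_e$ a *renewal* of $e$ if $t=\alpha_e$ or $x^t$ disturbs $e$. The renewals divide the steps $\alpha_e,\dots,n$ into *epochs*, each beginning with a renewal. Within an epoch $c_e^t$ is constant, and we call it the value of the epoch. Let $H_e$ be the sum of the values of the epochs of $e$, and let $V_e=c_e^n$ be the value of the last one. Thus $ON=\sum_eV_e$.

The fees charged for $e$ add up to $\gamma(H_e-V_e)$. At step $t$ the plan $x^{t-1}$ has objective value at least $\sum_ec_e^{t-1}$. So the fees of step $t$ are at most $\sum_e(c_e^t-c_e^{t-1})$. Summing over $t$ gives
$$\sum_eH_e\le(1+1/\gamma)\,ON.\tag{3}$$

Now fix a timing $\theta$. Redefine $\theta(i)=\infty$ for each private decision $i$ of a task that is not served. At step $t$ consider the plan
$$z^t_i=\begin{cases}x_i^{t-1}&\text{if }\theta(i)<t,\\ s_i^*&\text{if }\theta(i)=t,\\ x_i^t&\text{if }\theta(i)>t.\end{cases}$$
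It is feasible, because $x^{t-1}$ and $x^t$ are feasible and $\theta(i)=t$ implies $i\ge t$. For $t\ge\alpha_e$ put $\delta_e(t)=\psi_e^t(x^t)-\psi_e^t(z^t)$, and let $\Delta_e=\sum_{t\ge\alpha_e}\delta_e(t)$. By the choice of the plans $x^t$,
$$\sum_e\Delta_e\ge0.\tag{4}$$

At a renewal we have $\psi_e^t(x^t)=c_e^t-\gamma c_e^{t-1}$. This includes $t=\alpha_e$, where $c_e^{t-1}=0$. At any other step, $\psi_e^t(x^t)=c_e^t=c_e^{t-1}$. Also $\psi_e^t(z^t)\ge B_e(z^t)-\gamma c_e^{t-1}$. So at every step $t\ge\alpha_e$,
$$\delta_e(t)\le(1+\gamma)c_e^t-B_e(z^t).\tag{5}$$
Let $\tau=\min_{i\in I_e}\theta(i)$. For $t<\tau$ the plans $z^t$ and $x^t$ agree on $I_e$, so $\delta_e(t)=0$.

*Served tasks.* Here $\tau\ge\alpha_e$, and (5) gives $\delta_e(\tau)\le(1+\gamma)c_e^\tau-B_e(s^*)$. For $t>\tau$ the plan $z^t$ agrees with $x^{t-1}$ on $I_e$, so
$$\delta_e(t)=c_e^t-c_e^{t-1}-\gamma c_e^{t-1}\cdot\mathbf 1[t\text{ is a renewal}].$$
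If there is a renewal after $\tau$, the first one has $c_e^{t-1}=c_e^\tau$, and its fee cancels the term $\gamma c_e^\tau$. If there is none, then $c_e^\tau=V_e$. In both cases
$$\Delta_e\le(1+\gamma)V_e-B_e(s^*).\tag{6}$$

*Unserved tasks.* Suppose that $t$ is not a renewal and $t\notin\theta(J_e)$. Then $x^{t-1}$, $x^t$ and $z^t$ agree on $I_e$, and $\delta_e(t)=0$. So $\delta_e(t)$ can be nonzero only at the at most $a$ steps of $\theta(J_e)$ and at renewals after $\tau$.

An epoch that begins after $\tau$ misses the step $\tau\in\theta(J_e)$. Hence every epoch contains at most $a$ steps with $\delta_e(t)\ne0$. By (5),
$$\Delta_e\le a(1+\gamma)H_e.\tag{7}$$

Finally, draw $\theta$ from an optimal distribution. The quantities $V_e$ and $H_e$ do not depend on $\theta$. Each task is served with probability at least $\sigma$, and the bound in (6) is at most the bound in (7). Taking expectations in (4) and applying (3),
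$$0\le\sigma\bigl((1+\gamma)ON-OFF\bigr)+(1-\sigma)\,a(1+\gamma)(1+1/\gamma)\,ON.$$
Dividing by $\sigma$ proves the theorem. ∎

## 5. A LOWER BOUND FOR DETERMINISTIC ONLINE ALGORITHMS

**Theorem 5.** For all integers $a\ge2$ and $k\ge1$ and every $\epsilon>0$, there is a schedule of width at most $a$ with $\sigma=1/(k+1)$ and $D\ge C_ak-\epsilon$.

*Proof.* Fix $\nu$ with $1/C_a<\nu k<1$. It suffices to construct a schedule with $\sigma=1/(k+1)$ and $D\ge1/\nu$.

Let $\beta_0=1$ and, as long as $\beta_{\ell-1}>0$, let
$$\beta_\ell=1-\nu k/\beta_{\ell-1}^{\,a-1}.$$
For $0<\beta\le1$ we have $\beta^{a-1}(1-\beta)\le1/C_a$. So each step lowers $\beta_\ell$ by at least $\nu k-1/C_a$. Let $K$ be the first index with $\beta_K\le0$. Since $\nu k<1$, we have $K\ge2$.

*The schedule.* The decisions are *hubs* and *bits*. We start from a root hub of level $K$. A hub of level $\ell\ge1$ has $k$ *child tasks*. The scope of each consists of that hub, a private bit, and $a-1$ new hubs of level $\ell-1$. The task is the *parent task* of these new hubs. A hub of level 0 has no child tasks. The width is at most $a$.

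The order of events is defined recursively. The *block* of a hub $v$ has three parts.

1. The child tasks of $v$ are announced one at a time. The bit of each is due at the step of its announcement.
2. The hub $v$ is due.
3. The blocks of the new hubs of these tasks follow, one after another.

The whole schedule is the block of the root.

No timing serves two tasks with a common hub, since the bit of the earlier task is due before the later one is announced. Some hub lies in $k+1$ tasks, so $\sigma\le1/(k+1)$. Conversely, color the tasks from the root down with $k+1$ colors, so that tasks with a common hub get different colors. The scopes in a color class are disjoint, and setting $\theta=\alpha_e$ on each of them serves the whole class. Hence $\sigma=1/(k+1)$.

*The benefits.* Fix a deterministic algorithm. The bit of task $e$ has a state $b_e\in\{0,1\}$. Let $\bar b_e$ be the value the algorithm gives it. A state of a hub $v$ consists of one value $v_e\in\{0,1\}$ for each task $e$ containing $v$.

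When $e$ is announced, the adversary chooses a weight $w_e\ge0$. The task pays $w_e$ if every hub $v$ in its scope satisfies
$$v_e=b_e,\qquad v_f\ne\bar b_f\ \text{ for every earlier task } f \text{ containing } v.$$
Otherwise it pays 0. The values $\bar b_f$ are already known at this time.

The offline solution $b_e=v_e=1-\bar b_e$ collects all the weights. In the online solution, say that $v$ *selects* the first task $e$ containing it for which $v_e=\bar b_e$, if there is one. A task pays the algorithm only if all its hubs select it.

*The weights.* For a hub $v$, let $G_v$ be the algorithm's benefit from the tasks announced in the block of $v$, minus $\nu$ times their total weight. We claim that for a hub $v$ of level $\ell$, any history before its block, and any $w\ge0$, the adversary can choose the weights in the block so that
$$G_v+w\cdot\mathbf 1[v\text{ selects its parent task}]\le\beta_\ell\,w.\tag{8}$$

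For $\ell=0$ this is immediate. For $\ell\ge1$, write $\beta=\beta_{\ell-1}$ and give each child task of $v$ the weight $y=w/\beta^{a-1}$. If $v$ selects no child task, set all later weights in the block to 0. The left side of (8) is then at most $w-\nu ky=\beta_\ell w$.

Suppose instead that $v$ selects a child task $e$, whose new hubs are $u_1,\dots,u_{a-1}$ in order. Use weight 0 in the blocks below the other child tasks. For $0\le j\le a-1$ put
$$g_j=\beta^{a-1-j}\,y\cdot\mathbf 1[u_1,\dots,u_j\text{ all select }e].$$
The value $g_{j-1}$ is known when the block of $u_j$ begins. Apply (8) to $u_j$ with parameter $g_{j-1}/\beta$. This gives $G_{u_j}+g_j\le g_{j-1}$.

Task $e$ pays at most $g_{a-1}$, and the other child tasks pay nothing. Hence
$$G_v\le g_{a-1}+\sum_jG_{u_j}-\nu ky\le g_0-\nu ky=\beta_\ell w.$$
Since $v$ does not select its parent task, this proves (8).

Apply (8) to the root with $w=1$. Then $OFF>0$ and $ON-\nu\cdot OFF\le\beta_K\le0$. ∎

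## 6. SPECIAL CASES

### 6.1 Few timings

For schedules that can be covered by a given number of timings, the upper and lower bounds meet exactly.

**Theorem 6.** Consider a schedule of width at most $a$, and suppose that every task is served by at least one of $k+1$ given timings, where $k\ge1$. Then $D\le C_ak$. This bound is best possible for all $a\ge2$ and $k\ge1$.

*Proof.* Let $T_i$ be the set of values that the timings assign to decision $i$. Put $S_i(t)=0$ for $t<\min T_i$, and otherwise
$$S_i(t)=1-\frac{|T_i\cap(t,n]|}{ak}.$$
For $t\in T_i$ we have $S_i(t)\ge1-1/a$ and $S_i(t)-S_i(t-1)\ge1/(ak)$. Apply (1) at a step at which $e$ is served. This gives $Y_e\ge1/(C_ak)$, and Lemma 2 gives the upper bound. The schedules of Theorem 5 are covered by $k+1$ timings, so the bound cannot be improved. ∎

A benefit task system with lookahead 1 is covered by two timings. So the case $a=2$, $k=1$ contains the ratio 4 of [12].

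### 6.2 Lookahead along a graph

Let the decisions be the vertices of a graph, due in an arbitrary order, with one task for each edge. Say that the schedule has *lookahead $L$* if each edge is announced no later than the first step at which a vertex within distance $L$ of both its ends is due.

**Corollary 7.** Suppose that the vertices have a random partition in which any two vertices of a part are within distance $L$ in the graph, and each edge is cut with probability at most $\epsilon$, where $0<\epsilon\le1/2$. Then every schedule with lookahead $L$ has $D\le(1-\epsilon)^{-4}$. The inertia algorithm with $\gamma=\sqrt\epsilon$ has ratio $1+O(\sqrt\epsilon)$, knowing neither the graph nor the order.

*Proof.* Let $\theta(i)$ be the first decision in the part of $i$. This timing serves every uncut edge, so $\sigma\ge1-\epsilon$. Apply Theorems 3 and 4 with $a=2$. ∎

Such partitions exist with $\epsilon=O((\log n)/L)$ in every graph [5], and with $\epsilon=O(1/L)$ in graphs that exclude a fixed minor [13]. In particular, the deterministic ratio $1+O(1/L)$ of [12] extends from the chain to every planar network with a known schedule. No bound is needed on the degrees, the state sets or the benefits.

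## 7. RANDOMIZED ONLINE ALGORITHMS

It remains to show that no randomized algorithm does better than a random timing. The lower bound extends the idea in [12] of hiding the right state among many that look alike.

**Theorem 8.** For every schedule, of any width, $R=1/\sigma$.

*Proof.* For the upper bound, draw $\theta$ from an optimal distribution. At step $t$, consider the tasks served at $t$. They have all been announced, and none of their decisions has been made or planned. Fix these decisions so as to maximize the total benefit of these tasks. The algorithm collects at least the sum of $B_e(s^*)$ over the served tasks. The expectation of this sum is at least $\sigma\cdot OFF$.

For the lower bound, the minimax theorem gives weights $w_e\ge0$ with sum 1 such that every timing serves tasks of total weight at most $\sigma$. Fix an integer $q$, let $U_i=[q]^n$ for all $i$, and draw a secret $\omega\in[q]^n$ uniformly. Task $e$ pays $w_e$ if the states in its scope are all equal and agree with $\omega$ in the first $\alpha_e$ coordinates. Otherwise it pays 0. Giving every decision the state $\omega$ shows that $OFF=1$.

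Fix any online algorithm, and let $\ell(i)$ be the length of the longest common prefix of $s_i$ and $\omega$. The tasks announced by step $i$ depend only on $\omega_1,\dots,\omega_i$, so $\Pr[\ell(i)>i]\le1/q$. Thus, with probability at least $1-n/q$, the map $\theta(i)=\max\{1,\ell(i)\}$ is a timing.

If task $e$ pays, then $\ell$ is constant on $I_e$ and at least $\alpha_e$, so this timing serves $e$. Hence $\mathbb E[ON]\le\sigma+n/q$, and the same bound holds for some fixed $\omega$. Letting $q\to\infty$ completes the proof. ∎

Substituting $\sigma=1/R$ in Theorems 3, 4 and 5 gives Table 1. For every schedule of width at most $a$,
$$1/\hat\sigma\ \le\ R\ \le\ D\ \le\ C_a/\hat\sigma\ \le\ C_aR .$$
Letting $k\to\infty$ in Theorem 5 shows that the supremum of $D/R$ over these schedules is exactly $C_a$.
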